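# Monotone Circuits That Are Pseudorandom on Many Slices at Once

Claude

*Autonomous unpublished manuscript*

**Abstract:** A polynomial-size monotone circuit can be pseudorandom on one slice of the Boolean cube. This is the starting point of the hardness results for learning monotone functions due to Dachman-Soled, Lee, Malkin, Servedio, Wan, and Wee (*Theory of Computing* 2009). We ask on how many slices such a circuit can be pseudorandom at the same time, in the sense that the labels of random inputs look like independent coins whose bias depends only on Hamming weight. If one-way functions exist, the bias can climb linearly from 0 to 1 across any $W=o(n/\log n)$ slices, whereas $W=\omega(n/\log n)$ is impossible. Sub-exponentially hard one-way functions give security $2^{\Omega(n/W)}$, which is optimal up to a factor $O(\log W)$ in the exponent.

It follows that any one-way function makes polynomial-size monotone circuits hard to learn to accuracy $1/2+\omega(\log n)/\sqrt n$. This is the optimal bound, and was left open by Dachman-Soled et al. It also follows that a single NOT gate suffices for weak pseudorandom functions. Under the sub-exponential assumption, $r$ NOT gates give security $\exp(\Omega(n^{1/3}2^{2r/3}))$. This matches the attack of Chen, Guo, Li, Lin, and Sun up to a factor $O(\log^{2/3}n)$ in the exponent. Our main tools are a critical branching process and a method for searching exponentially large graphs without negations.

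## 1 Introduction

A balanced monotone function cannot look like a random function, because heavier inputs are more often positive. This paper shows that a small monotone circuit can reveal this trend and nothing else, even when the trend is almost as faint as monotonicity permits.

### 1.1 Background and motivation

**One pseudorandom slice.** The $k$th *slice* of $\{0,1\}^n$ consists of the strings of Hamming weight $|x|=k$. Label the middle slice pseudorandomly, with 0 below it and 1 above it. By a theorem of Berkowitz [1], this function has polynomial-size monotone circuits.

Dachman-Soled et al. [9] applied hardness amplification to this function. They obtained monotone circuits that are hard to learn to accuracy $1/2+n^{-1/2+\varepsilon}$ from one-way functions, and to accuracy $1/2+\mathrm{polylog}(n)/\sqrt n$ from sub-exponentially hard ones. They asked whether polynomial-size circuits can reach the information-theoretic bound $1/2+\omega(\log n)/\sqrt n$ of Blum, Burch, and Langford [3]. That bound is optimal, since O'Donnell and Wimmer [17] learn every monotone function to accuracy $1/2+\Omega(\log n/\sqrt n)$ in polynomial time. Later lower bounds treat simpler targets but restrict the learner, to statistical queries [10] or to monotone hypotheses [5].

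**Few negations.** A *weak* pseudorandom function is one that looks random on uniformly random inputs. Guo, Malkin, Oliveira, and Rosen [13] showed that ordinary pseudorandom functions need $\log n-O(1)$ negations, and observed that weak ones need at least one. Chen, Guo, Li, Lin, and Sun [7] broke all weak pseudorandom functions with $r$ negations in time $\exp(O(n^{1/3}(2^r\log n)^{2/3}))$. They conjectured that this is not tight, and asked whether polynomial time suffices for $r=1$.

**Many pseudorandom slices?** Neighboring slices cannot be labeled independently: one positive point near the middle forces about $n/2$ positive points in the next slice. The amplified functions of [9] are nonconstant on many slices, but most inputs to their combining function can be read off from the weights of fixed blocks of variables. Amplification makes this leak small without removing it. Large random DNFs [3, 18] hide more, but they have no known small circuits. So we ask:

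*Across how many slices can a small monotone circuit look like a coin whose bias depends only on $|x|$?*

### 1.2 Our results and techniques: only the weight leaks

A *profile* is a map $p:\{0,\dots,n\}\to[0,1]$ whose values are rationals with denominator at most $2^n$. For $W\ge1$, we call $p$ a *$W$-ramp* if there are integers $n/4\le a\le b\le 3n/4$ such that $p=0$ below $a$, $p=1$ above $b$, and

$$p(k+1)-p(k)\ge 1/W\qquad(a\le k<b).$$

Thus $b-a\le W$. The main example, for an integer $2\le W\le n/2$, is the *linear ramp* $p_W(k)=1/2+(k-n/2)/W$, truncated to $[0,1]$.

Let $f$ be drawn from a distribution $\mathcal F$. An adversary first makes membership queries to $f$. It then loses the oracle and requests *examples*: it repeatedly names a weight $k$ and receives a uniform point $x$ of that weight with a label. In the *real* experiment the label is $f(x)$. In the *ideal* experiment it is a fresh coin that equals 1 with probability $p(k)$.

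The adversary's *advantage* is the absolute difference between its two acceptance probabilities. We say that $\mathcal F$ *$(S,\varepsilon)$-imitates* $p$ if adversaries of size $S$ have advantage at most $\varepsilon$. Note that an adversary can get uniform examples by choosing $k$ binomially.

**Theorem 1.1.** *There is a constant $c>0$ such that the following hold for every $W$-ramp $p$.*

1. *If one-way functions exist and $W=o(n/\log n)$, then a distribution over $\mathrm{poly}(n)$-size monotone circuits imitates $p$ with negligible advantage for all polynomial-size adversaries.*
2. *If sub-exponentially hard one-way functions exist and $W\le cn/\log n$, then a distribution over $\mathrm{poly}(n)$-size monotone circuits $(2^{cn/W},2^{-cn/W})$-imitates $p$.*

*The size bound does not depend on $W$ or $p$.*

Monotone functions of unlimited complexity cannot do much better.

**Theorem 1.2.** *There is a constant $C$ such that no distribution over monotone functions $(n^CW^{Cn/W},1/2)$-imitates $p_W$. If $W\ge Cn/\log n$, then none $(n^C,1/2)$-imitates $p_W$.*

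Figure 1 lists the consequences of Theorem 1.1. In particular, the learning lower bounds proved for unrestricted monotone functions in [2, 3] hold for monotone circuits of a fixed polynomial size.

| Assumption | Complexity of $f$ | Hardness | Ref. |
|---|---|---|---|
| OWF | poly-size monotone | advantage $n^{-1/2+\varepsilon}$ is hard | [9] |
| sub-exp. OWF | poly-size monotone | advantage $\mathrm{polylog}(n)/\sqrt n$ is hard | [9] |
| OWF | poly-size monotone | advantage $\omega(\log n)/\sqrt n$ is hard | Thm. 3.2 |
| sub-exp. OWF | poly-size monotone | advantage $\gamma$ costs $2^{\Omega(\gamma\sqrt n)}$ | Thm. 3.3 |
| sub-exp. OWF | poly-size monotone | error $\varepsilon$ costs $2^{\Omega(\sqrt n/\varepsilon)}$ | Thm. 3.3 |
| OWF | poly-size, one NOT gate | weakly pseudorandom | Thm. 4.1 |
| sub-exp. OWF | poly-size, $r$ NOT gates | security $\exp(\Omega(n^{1/3}2^{2r/3}))$ | Thm. 4.1 |

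*Figure 1: Hardness under the uniform distribution. OWF stands for one-way functions. A learner's advantage is its accuracy minus $1/2$, and learners may use membership queries.*

**Proof techniques.** The proof has three steps.

The first is to find exponentially many terms, of which each relevant input satisfies only a polynomial number that can be listed quickly. Limiting the number of satisfied candidate terms is the idea of [9, Section 4]. Our terms are the paths of a random forest whose satisfied part is a nearly critical branching process. Christiani and Pagh [8] used such a process for set similarity search, and nested random terms appear in the testing lower bounds of Chen, Waingarten, and Xie [6].

The number of satisfied terms varies slightly within a slice, and this variation is a leak. The second step cancels it exactly. For *every* Boolean function $\beta$, the quantity $|x|+\beta(x)$ is monotone and its thresholds are slice functions. An arbitrary non-monotone computation may therefore promote an input by one slice, which gives enough freedom to correct its label probability.

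The third step removes negations from the search through the forest. We store the current set of nodes in hash tables modulo small primes, as in [11], with two wires per bit. Collisions are detectable by a monotone circuit, and an AND over the primes discards the tables in which they occur.

### 1.3 Preliminaries

Throughout, $n$ is sufficiently large and logarithms are binary. Adversaries and learners are randomized oracle circuits of size at least $n$, and hardness assumptions are against circuits.

**Learning.** A learner makes membership queries to $f\sim\mathcal F$ and outputs a circuit $h$. Its *accuracy* is $\Pr[h(x)=f(x)]$, over $f$, its own coins, and a uniform $x$. Its *error* is one minus its accuracy.

**Circuit complexity.** Monotone circuits use AND gates, OR gates, and constants. The thresholds $[|x|\ge k]$ have polynomial-size monotone circuits. Berkowitz's theorem [1] (see also [19]) says that if $\beta$ has a circuit of size $M$, then the function equal to $\beta$ on slice $k$, to 0 below it, and to 1 above it has a monotone circuit of size $O(M)+\mathrm{poly}(n)$.

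**Pseudorandom functions.** Let $\mathcal G$ be a keyed family of functions $G:\{0,1\}^{n+2}\to\{0,1\}^{4n}$ with $\mathrm{poly}(n)$-size circuits. Let $\nu(S)$ be the best advantage of a size-$S$ oracle circuit in distinguishing $G\sim\mathcal G$ from a random function.

**Proposition 1.3** ([12, 14])**.** *If one-way functions exist, $\mathcal G$ can be chosen with $\nu(S)=n^{-\omega(1)}$ for every polynomial $S$. If sub-exponentially hard one-way functions exist, it can be chosen with $\nu(2^n)\le2^{-n}$.*

The second statement is obtained by taking the key length to be a large enough power of $n$.

## 2 Imitating a ramp with monotone circuits

In this section we prove a quantitative form of Theorem 1.1.

**Theorem 2.1.** *Let $p$ be a $W$-ramp with $W\le n/256$, and let $t=\lfloor n/(256W)\rfloor$. There is a distribution over $\mathrm{poly}(n)$-size monotone circuits that, for every $S$, $(S,\varepsilon)$-imitates $p$ with*

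$$\varepsilon=4n^6S^2\,2^{-t/5}+2\nu(S\cdot\mathrm{poly}(n)).$$

*Neither polynomial depends on $W$, $p$, or $S$.*

**Organization.** Sections 2.1 and 2.2 define a function using true randomness, and Section 2.3 proves its security. Section 2.4 develops the monotone search procedure. Section 2.5 replaces the randomness by $\mathcal G$.

### 2.1 A forest of terms

Let $a,b$ be the endpoints of the ramp, and set

$$N=n^6,\qquad \eta=\frac1{16n},\qquad z(k)=N(k/b)^t.$$

Take $N$ complete 4-ary trees of depth $t$. Give each edge an independent uniform label from $\{1,\dots,4b\}$. Note that $4b\ge n$; we put $x_i=0$ for $i>n$. A node is *live on $x$* if $x_i=1$ for every label $i$ on the path from its root. Let $Z_j(x)$ be the number of live nodes of depth $j$. This number is monotone in $x$.

Call $x$ *regular* if $a\le|x|\le b$, all $Z_j(x)$ are at most $2N$, and

$$(1-\eta)z(|x|)\le Z_t(x)\le(1+\eta)z(|x|).$$

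Call the forest *good* if every $x$ with $a\le|x|\le b$ is regular and every root-to-leaf path has at least $t/2$ distinct labels.

**Lemma 2.2.** *The forest is good except with probability $2^{-n}+N2^{-t}$.*

*Proof.* Fix $x$ of weight $k\in[a,b]$. For $j\le t$,

$$1\ge(k/b)^j\ge1-t(b-k)/b\ge1-4tW/n\ge63/64.\tag{2.1}$$

Given the first $j$ levels, $Z_{j+1}(x)$ is binomial with $4Z_j(x)$ trials and success probability $k/(4b)$. Let $\delta=1/(32n^2)$, and say that a step *fails* if this count is not within a factor $1\pm\delta$ of its conditional mean.

Before the first failure, $Z_j(x)$ is within a factor $(1\pm\delta)^j$ of $N(k/b)^j$, and hence within a factor $1\pm\eta$. The next conditional mean is then at least $N/2$. By the Chernoff bound, any given step is the first failure with probability at most $2e^{-\delta^2N/6}=2e^{-n^2/6144}$. Summing over $x$ and $j$ gives at most $2^{-n}$.

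Along a fixed path, each label repeats an earlier one with conditional probability at most $t/n\le1/256$. More than $t/2$ repeats therefore occur with probability at most $2^t256^{-t/2}=8^{-t}$. There are $N4^t$ paths. ∎

### 2.2 Construction

If each of $Z$ leaves is switched on independently with probability $\theta$, then at least one is on with probability

$$\varphi(\theta,Z)=1-(1-\theta)^Z.$$

The next lemma chooses these probabilities so that the desired bias always lies between two consecutive options.

**Lemma 2.3.** *There are multiples $0=\theta_a\le\theta_{a+1}\le\dots\le\theta_{b+1}=1$ of $1/(2nN)$ such that, for every $k\in[a,b]$ and every integer $Z$ within a factor $1\pm\eta$ of $z(k)$,*

$$\varphi(\theta_k,Z)\le p(k)\le\varphi(\theta_{k+1},Z).\tag{2.2}$$

*Proof.* For $a<k\le b$ let $L_k=\lceil(1-\eta)z(k-1)\rceil\le N$. Let $\theta_k$ be the least multiple of $1/(2nN)$ in $[0,1]$ with $\varphi(\theta_k,L_k)\ge p(k-1)$.

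The right inequality in (2.2) is trivial for $k=b$, and otherwise follows from $Z\ge L_{k+1}$. The left inequality is trivial for $k=a$, so let $k>a$. Since $\varphi(\cdot,L_k)$ is $N$-Lipschitz,

$$\varphi(\theta_k,L_k)\le p(k-1)+\frac1{2n}.$$

Using $k-1\ge n/4$ and $W\le n$, we also have

$$1\le\frac Z{L_k}\le\frac{1+\eta}{1-\eta}\Big(\frac k{k-1}\Big)^t\le e^{3\eta+4t/n}\le e^{1/(4W)}\le1+\frac1{2W}.$$

The function $\varphi(\theta_k,\cdot)$ is concave and vanishes at 0. Hence

$$\varphi(\theta_k,Z)\le\frac Z{L_k}\varphi(\theta_k,L_k)\le p(k-1)+\frac1{2n}+\frac1{2W}\le p(k).$$

Finally, (2.1) gives $\eta z(k)\ge1$, so some positive integer $Z$ satisfies the hypothesis. As $\varphi(\cdot,Z)$ is strictly increasing, (2.2) implies $\theta_k\le\theta_{k+1}$. ∎

For regular $x$ of weight $k$, let $\alpha(x)$ be the least $\alpha\in[0,1]$ with

$$(1-\alpha)\,\varphi(\theta_k,Z_t(x))+\alpha\,\varphi(\theta_{k+1},Z_t(x))=p(k).\tag{2.3}$$

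It exists by Lemma 2.3. For all other $x$ let $\alpha(x)=0$. Given the forest, make the following choices independently.

- Each leaf $v$ gets a threshold $\tau(v)\in\{a+1,\dots,b+1\}$ with $\Pr[\tau(v)\le k]=\theta_k$.
- Each input $x$ gets a bit $\beta(x)$ that equals 1 with probability $\alpha(x)$.

Define

$$f(x)=1\iff\begin{cases}Z_j(x)>2N\text{ for some }j\le t,\quad\text{or}\\ \tau(v)\le|x|+\beta(x)\text{ for some leaf }v\text{ live on }x.\end{cases}\tag{2.4}$$

Both $|x|+\beta(x)$ and the set of live nodes are monotone in $x$. So $f$ is monotone for every outcome of the random choices.

### 2.3 Information-theoretic security

**Lemma 2.4.** *Against the random function (2.4), a computationally unbounded adversary with at most $Q$ queries and requests has advantage at most*

$$2^{-n}+N2^{-t}+2NQ^22^{-t/5}.$$

*Proof.* By Lemma 2.2, it suffices to fix a good forest and prove the bound $2NQ^22^{-t/5}$.

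If $|x|<a$, then $x$ lies below a regular point, so no $Z_j(x)$ exceeds $2N$. Also $|x|+\beta(x)\le a$, so $f(x)=0$. If $|x|>b$, then $x$ lies above a regular point and has a live leaf, so $f(x)=1$. Outside $[a,b]$, the real and ideal labels thus agree and reveal nothing.

If $|x|\in[a,b]$, then $f(x)$ is determined by $\beta(x)$ and the thresholds of the at most $2N$ leaves live on $x$. By (2.3), it equals 1 with probability exactly $p(|x|)$. We *expose* these variables whenever the experiment evaluates $f(x)$. Conditioned on the history and all exposed values, the unexposed variables remain independent with their original distributions.

Let $H_i$ be the experiment in which the first $i$ examples have real labels and the rest have ideal labels. The experiments $H_{i-1}$ and $H_i$ agree until the $i$th label, and neither consults $f$ after it. Suppose the $i$th request names $k\in[a,b]$, and let $x$ be the point drawn.

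At most $2NQ$ leaves have been exposed. Each has at least $t/2$ distinct labels on its path, so it is live on $x$ with probability at most

$$(k/n)^{t/2}\le(3/4)^{t/2}\le2^{-t/5}.$$

Suppose no exposed leaf is live on $x$. Since $x$ has a live leaf, $f(x)$ has not been evaluated before, so $\beta(x)$ is unexposed too. Conditioned on the history and on $x$, the real label is then a coin of bias $p(k)$.

The adversary's views in $H_{i-1}$ and $H_i$ therefore have statistical distance at most $2NQ2^{-t/5}$. Summing over $i\le Q$ completes the proof. ∎

### 2.4 Searching a large graph without negations

Berkowitz's theorem does not apply to $f$, which is nonconstant on many slices. The following lemma supplies what is missing. Its size bound depends on the number of nodes reached on one input, although the whole graph may be exponentially large.

**Lemma 2.5.** *Let $\Gamma$ be a circuit of size $M$, with negations allowed, that maps each $v\in\{0,1\}^n$ to a list of at most four pairs $(u,\ell)\in\{0,1\}^n\times[m]$. Fix $A_0\subseteq\{0,1\}^n$, and for $y\in\{0,1\}^m$ define*

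$$A_{j+1}=\{u:(u,\ell)\in\Gamma(v)\text{ for some }v\in A_j\text{ and some }\ell\text{ with }y_\ell=1\}.$$

*For all positive integers $K,T$, the predicate*

$$A_T\ne\emptyset\quad\text{or}\quad|A_j|>K\text{ for some }j<T$$

*has a monotone circuit in $y$ of size $\mathrm{poly}(M,m,n,K,T)$.*

*Proof.* View strings as integers below $2^n$. Let $P$ consist of the first $K^2n$ primes, all of which are at most $\mathrm{poly}(K,n)$. Say that $q\in P$ *separates* $A$ if the elements of $A$ are distinct modulo $q$. A nonzero difference of two strings has fewer than $n$ prime factors, so every set of size at most $K$ is separated by some $q\in P$.

Encode any set $A$ by a bit vector $E(A)$. Its coordinates are indexed by $q\in P$, $\rho\in\mathbb Z_q$, $i\in[n]$, and $e\in\{0,1\}$:

$$E(A)_{q,\rho,i,e}=1\iff\text{some }v\in A\text{ has }v\equiv\rho\ (\mathrm{mod}\ q)\text{ and }v_i=e.$$

The encoding of a union is the OR of the encodings, and only $\emptyset$ is encoded by zero.

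We build a monotone circuit for one round, taking a vector $w$ and the input $y$ to a vector $w'$. Put

$$\mathrm{occ}_{q,\rho}=w_{q,\rho,1,0}\vee w_{q,\rho,1,1},$$

$$\mathrm{bad}_q=\bigvee_{\rho,i}(w_{q,\rho,i,0}\wedge w_{q,\rho,i,1})\ \vee\ \Big[\sum_\rho\mathrm{occ}_{q,\rho}>K\Big].$$

If $w=E(A)$, then $\mathrm{bad}_q=0$ exactly when $q$ separates $A$ and $|A|\le K$.

For a coordinate $\kappa$ of the encoding and $\ell\in[m]$, let $D_{\kappa,\ell}(v)$ indicate that $\Gamma(v)$ contains a pair $(u,\ell)$ with $E(\{u\})_\kappa=1$. This function has a polynomial-size circuit. Pushing negations to the inputs gives a monotone circuit $\widetilde D_{\kappa,\ell}$ that computes it from the $2n$ bits $[v_i=e]$. Writing $w_{q,\rho}$ for the block $(w_{q,\rho,i,e})_{i,e}$, define

$$w'_\kappa=\bigwedge_{q\in P}\Big(\mathrm{bad}_q\vee\bigvee_{\rho,\ell}\big(\mathrm{occ}_{q,\rho}\wedge y_\ell\wedge\widetilde D_{\kappa,\ell}(w_{q,\rho})\big)\Big).$$

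Suppose $w=E(A_j)$. If $\mathrm{bad}_q=0$, the occupied blocks for $q$ are exactly the two-wire representations of the elements of $A_j$. The conjunct for $q$ then equals $E(A_{j+1})_\kappa$. If $\mathrm{bad}_q=1$, the conjunct equals 1.

Hence $w'=E(A_{j+1})$ if $|A_j|\le K$, and $w'$ is all ones otherwise. If $w$ is all ones, then every $\mathrm{bad}_q$ is 1, so $w'$ is again all ones. Start from the constant $E(A_0)$, apply $T$ rounds, and output the OR of the final vector. ∎

### 2.5 Computational security

*Proof of Theorem 2.1.* Name each node by its tree, depth, and path; this fits in $n$ bits. The construction has at most $2^{2n}$ random choices: the edge labels, the thresholds, and the bits $\beta(x)$. Give each its own $(n+2)$-bit address, consisting of its type and the relevant node or input.

Draw $G\sim\mathcal G$. To make a choice, read the value of $G$ at its address as a number in $[0,1)$ and apply the inverse distribution function. Let $f_G$ be the resulting function (2.4).

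*Size.* A breadth-first search lists the nodes live on $x$, stopping if a level has more than $2N$ of them. The number $\alpha(x)$ can then be computed exactly, because (2.3) involves only rationals with $\mathrm{poly}(n)$ bits. Thus $\beta(x)$ and $f_G(x)$ have $\mathrm{poly}(n)$-size circuits with oracle gates for $G$. For a fixed key these become ordinary polynomial-size circuits.

The function $\sigma_k(x)=[\,|x|+\beta(x)\ge k\,]$ equals $\beta$ on slice $k-1$, is 0 below it, and is 1 above it. By Berkowitz's theorem it has a polynomial-size monotone circuit.

Apply Lemma 2.5 with $A_0$ the set of roots, $K=2N$, $T=t+1$, and

$$y=(x_1,\dots,x_{4b},\ \sigma_{a+1}(x),\dots,\sigma_{b+1}(x)).$$

For an internal node, $\Gamma$ lists the four children, each paired with its edge label. For a leaf $v$, it lists $v$ itself, paired with the position of $\sigma_{\tau(v)}$ in $y$. On other strings it returns the empty list. The predicate of the lemma is exactly (2.4). So $f_G$ is computed on every input by a monotone circuit of size $\mathrm{poly}(n)$.

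*Security.* With a size-$S$ adversary, either experiment can be run by a circuit of size $S\cdot\mathrm{poly}(n)$ with oracle access to $G$. (The example points and ideal coins can be drawn in advance for every request and weight, and then fixed by averaging.) Replacing $G$ by a random function therefore changes each acceptance probability by at most $\nu(S\cdot\mathrm{poly}(n))$.

Each random choice has at most $3n$ outcomes, so sampling it from $4n$ bits introduces statistical error at most $3n2^{-4n}$. Making all choices exact changes each acceptance probability by at most another $2^{-n}$. Lemma 2.4 now applies, and

$$3\cdot2^{-n}+N2^{-t}+2NS^22^{-t/5}\le4NS^22^{-t/5}.\qquad∎$$

*Proof of Theorem 1.1.* Combine Theorem 2.1 with Proposition 1.3. In part 1 we have $t=\omega(\log n)$, so both terms are negligible.

In part 2 take $c=10^{-5}$ and write $u=n/W\ge(\log n)/c$. Then $t\ge u/512$ and $4n^6\le2^{7cu}$. For $S=2^{cu}$ the advantage is at most $2^{9cu-u/2560}+2^{1-n}\le2^{-cu}$. ∎

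## 3 Optimal hardness of learning polynomial-size monotone circuits

Imitation implies that no efficient learner does noticeably better than the best function of $|x|$. Standard binomial estimates give, for $2\le W\le n/2$,

$$\pi_W:=\Pr_x\big[\,\big||x|-n/2\big|\le W/4\,\big]=\Theta(\min\{1,W/\sqrt n\}).\tag{3.1}$$

**Lemma 3.1.** *There is a constant $C_0$ such that if $\mathcal F$ $(S^{C_0},\delta)$-imitates $p_W$, then every learner of size $S$ has accuracy at most $1/2+\sqrt n/(2W)+\delta$ and error at least $\pi_W/4-\delta$.*

*Proof.* Consider the adversary that runs the learner, requests one uniform example, and accepts if the hypothesis agrees with the label. It has size $S^{O(1)}$. In the real experiment its acceptance probability is the learner's accuracy. In the ideal experiment it is at most

$$\tfrac12+\mathbb E_x\big|p_W(|x|)-\tfrac12\big|.$$

The expectation is at most $\mathbb E\big||x|-n/2\big|/W\le\sqrt n/(2W)$. It is also at most $1/2-\pi_W/4$, because $p_W\in[1/4,3/4]$ on the event in (3.1). ∎

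Our first application answers the question of [9].

**Theorem 3.2.** *Suppose one-way functions exist, and let $\lambda(n)\to\infty$ arbitrarily slowly. There is a distribution over $\mathrm{poly}(n)$-size monotone circuits on which every polynomial-size membership query learner has accuracy less than $1/2+\lambda(n)\log n/\sqrt n$ for all large $n$.*

*Proof.* We may assume $\lambda\le\log n$. Take $W=\lceil n/(\lambda\log n)\rceil$. By Theorem 1.1 and Lemma 3.1, the accuracy is at most $1/2+\lambda\log n/(2\sqrt n)+n^{-\omega(1)}$. ∎

**Theorem 3.3.** *Suppose sub-exponentially hard one-way functions exist. There is a constant $C$ such that membership query learners for monotone circuits of size $n^C$ need*

1. *size $2^{\Omega(\gamma\sqrt n)}$ to reach accuracy $1/2+\gamma$, whenever $C\log n/\sqrt n\le\gamma\le1/4$;*
2. *size $2^{\Omega(\sqrt n/\varepsilon)}$ to reach error $\varepsilon$, whenever $C/\sqrt n\le\varepsilon\le1/4$.*

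*Proof.* For part 1 take $W=\lceil\sqrt n/\gamma\rceil$. For large $C$, part 2 of Theorem 1.1 applies and $2^{-cn/W}<\gamma/2$. By Lemma 3.1, learners of size $2^{cn/(C_0W)}$ have accuracy below $1/2+\gamma$.

For part 2, suppose first that $\varepsilon$ is below a small enough constant. By (3.1) there is an integer $W=\Theta(\varepsilon\sqrt n)$ with $W\ge2$ and $\pi_W\ge8\varepsilon$. Learners of size $2^{cn/(C_0W)}$ then have error at least $2\varepsilon-2^{-\Omega(\sqrt n)}>\varepsilon$. Larger values of $\varepsilon$ are covered by part 1 with $\gamma=1/4$. ∎

For monotone functions with no size bound, the first lower bound is due to [3]. The second is due to Blais et al. [2] in the range $\varepsilon\ge n^{-1/6}$. Its exponent is within a factor $O(\log n)$ of that of the Bshouty–Tamon algorithm [4].

## 4 Weak pseudorandom functions with few negations

Because we can prescribe a profile exactly, we can make the trends of two monotone circuits cancel.

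**Theorem 4.1.** *Let $1\le r\le\log n-2$ and $s=n^{1/3}2^{2r/3}$. If one-way functions exist, there is a weak pseudorandom function family computed by $\mathrm{poly}(n)$-size circuits with $r$ NOT gates. If sub-exponentially hard one-way functions exist, the family can be chosen so that adversaries of size $2^{c's}$ have advantage at most $2^{-c's}$, for a constant $c'>0$. Both claims hold even if the adversary makes membership queries before seeing its examples.*

*Proof.* Let $m=2^{r-1}\le n/8$ and $w=\lfloor(n/m)^{2/3}/2\rfloor\ge2$. Then $mw\le n/4$, and both $n/w$ and $(mw)^2/n$ are $\Theta(s)$. For $0\le j<m$ put

$$a_j=\lceil(n-mw)/2\rceil+jw,\qquad I_j=\{a_j,\dots,a_j+w-1\}.$$

These intervals lie in $[n/4,3n/4]$ and cover all weights at distance less than $mw/2$ from $n/2$.

Define profiles $p_j,p'_j$ to be 0 below $I_j$ and 1 above it, with

$$p_j(a_j+i)=\frac w{2w-i},\qquad p'_j(a_j+i)=\frac i{2w}\qquad(0\le i<w).$$

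Both are $4w$-ramps, and

$$p_j(k)\,(1-p'_j(k))=\tfrac12\qquad(k\in I_j).\tag{4.1}$$

Since $4w\le2n^{2/3}$, Theorem 1.1 provides monotone circuits $g_j$ and $h_j$ imitating $p_j$ and $p'_j$. Draw all $2m$ circuits independently. Let $J(x)$ be the number of $j\in\{1,\dots,m-1\}$ with $|x|\ge a_j$, and set

$$F(x)=\Big(\bigvee_j[J(x)=j]\wedge g_j(x)\Big)\wedge\neg\Big(\bigvee_j[J(x)=j]\wedge h_j(x)\Big).$$

For $r=1$ this is simply $g_0\wedge\neg h_0$.

*Negations.* We find the $r-1$ bits of $J$ by binary search, in the manner of Markov [16]. Suppose we have a wire $[J\text{ begins with }u]$ for each prefix $u$ of the current length. The next bit of $J$ is

$$\bigvee_u[J\text{ begins with }u]\wedge[J\ge u10\cdots0],$$

where each comparison is a threshold on $|x|$. Negating this one bit gives the wires for the next length. Together with the NOT gate in the formula for $F$, this uses $r$ negations.

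*Security.* On the examples, replace the values of the $2m$ circuits by their ideal coins, one circuit at a time. Each step is an instance of the imitation experiment, in which the adversary simulates the other circuits itself at a $\mathrm{poly}(n)$ factor in size. Each step therefore changes the acceptance probability negligibly. Under the stronger assumption, and for small enough $c'$, it changes it by $2^{-\Omega(s)}$.

After all replacements, (4.1) shows that examples with weight in some $I_j$ have independent unbiased labels. By Hoeffding's inequality, a uniform example misses these intervals with probability at most $2e^{-(mw)^2/(2n)}=2^{-\Omega(s)}$. Also, independent labels differ from those of a random function only when a point repeats. With $S$ examples, these two events contribute at most $S2^{-\Omega(s)}+S^22^{-n}$. Taking $c'$ small completes the proof. ∎

A circuit with $r$ negations computes a parity of $O(2^r)$ monotone functions [2]. Theorem 1.3 of [7] distinguishes any such family from random in time $\exp(O(s\log^{2/3}n))$. Under the sub-exponential assumption, the powers of both $n$ and $2^r$ in that attack are therefore optimal.

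**Remark 4.2.** There is also an unconditional consequence. Take $r=1$ and use Lemma 2.4 in place of Theorem 1.1. Then $F=g_0\oplus(g_0\wedge h_0)$ is a parity of two monotone functions. View $F$ as $\pm1$-valued, and let $\chi_A$ be a Fourier character. Multiplying $F(x)\chi_A(x)$ over two examples gives a test with advantage $\mathbb E[\widehat F(A)^2]/2$, which must be $2^{-\Omega(n^{1/3})}$. Summing over $|A|\le2$ shows that for some $F$, all Fourier coefficients of degree at most two have magnitude $2^{-\Omega(n^{1/3})}$. This refutes Conjecture 6.1 of [7], which predicts one of magnitude $1/\mathrm{poly}(n)$.

## 5 Limits on the number of slices

The two attacks below adapt standard arguments from [4] and [15]. For a monotone $g:\{0,1\}^n\to\{-1,1\}$, the coefficient $\widehat g(i)=\mathbb E[g(x)(2x_i-1)]$ is the influence of variable $i$. Hence

$$\sum_i\widehat g(i)=\sum_A|A|\,\widehat g(A)^2.\tag{5.1}$$

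The Kahn–Kalai–Linial theorem [15] gives a constant $c_0>0$ such that $|\mathbb Eg|\le1/2$ implies $\max_i\widehat g(i)\ge c_0\log n/n$.

*Proof of Theorem 1.2.* Write labels as $\pm1$, and let $g(x)$ be the expected label of $x$. Thus $g=2f-1$ in the real experiment, once $f$ is fixed, and $g(x)=2p_W(|x|)-1$ in the ideal one. In either case, uniform examples let us estimate the Fourier coefficients of $g$.

In the ideal experiment, $\mathbb Eg=0$ and $0\le\widehat g(i)\le1/W$. In the real one, either $|\mathbb Eg|>1/2$ or some $\widehat g(i)\ge c_0\log n/n$. If $W\ge2n/(c_0\log n)$, estimating these $n+1$ numbers distinguishes the experiments in polynomial size. This proves the second claim.

For the first claim, note that the ideal $g$ changes along an edge of the cube only within distance $W/2+1$ of the middle weight. So by (3.1), the ideal $g$ satisfies

$$\sum_i\widehat g(i)\le B:=C_1n\pi_W/W,\qquad\sum_A\widehat g(A)^2=\mathbb E g^2\le1-\tfrac34\pi_W$$

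for a constant $C_1\ge1$. Let $d=\lceil8B/\pi_W\rceil=O(n/W)$. By (5.1) and Markov's inequality, every real $g$ satisfies

$$\sum_i\widehat g(i)\ge2B\qquad\text{or}\qquad\sum_{|A|\le d}\widehat g(A)^2\ge1-\tfrac14\pi_W.$$

Both gaps are at least $1/\mathrm{poly}(n)$. There are $M=W^{O(n/W)}$ coefficients of degree at most $d$. Estimating each to within $1/\mathrm{poly}(n,M)$ identifies the experiment with probability $0.9$, using size $\mathrm{poly}(n,M)$. ∎

## 6 Discussion and future work

Theorems 1.1 and 1.2 leave a factor $O(\log W)$ in the exponent. They also do not decide whether security against all polynomial-size adversaries is possible when $W$ is a small constant times $n/\log n$. For circuits with few negations, a factor $O(\log^{2/3}n)$ remains in the exponent.

Our circuits run $t+1$ rounds of search, each of which evaluates a pseudorandom function. Under a factoring assumption, the hard functions of [9] lie in monotone $\mathsf{NC}^1$. Can a ramp of width close to $n/\log n$ be imitated in that class?

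Finally, Dachman-Soled et al. proposed reaching the bound of Theorem 3.2 by implementing the random DNF of [3] pseudorandomly. Our construction does not do this, since terms from the same tree can share long prefixes. Whether that particular distribution has an efficient implementation remains open.
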